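# Parallel Stochastic Approximation for Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Approximation (SA) approach finds an $\varepsilon$-approximate population Wasserstein barycenter on $n$ points by solving $O(\varepsilon^{-2}\log n)$ transport problems one after another. Since the objective is non-smooth, the approach has been regarded as inherently sequential. We show that the same number of transport problems, arranged in $O(\varepsilon^{-1}\log n)$ parallel rounds, is enough. Every measure is used once and then discarded. For entropy-regularized transport with parameter $\gamma$, we use $\widetilde O(1/(\gamma\varepsilon))$ measures in $\widetilde O(1/\sqrt{\gamma\varepsilon})$ rounds and obtain a confidence ball in the $\ell_1$-norm.

The results are first derived for general convex supermodular objectives on the simplex. For this class, both round bounds are optimal up to logarithmic factors. Without supermodularity, $\Omega(\varepsilon^{-2})$ rounds are necessary.

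## 1. Introduction

Let $q$ be a random element of the probability simplex $\Delta_n$, $n\ge2$. Let $C\in\mathbb R_+^{n\times n}$ be a cost matrix with largest entry $\|C\|_\infty$. For $\gamma\ge0$, put
$$W_\gamma(p,q)=\min\{\langle C,\pi\rangle+\gamma\langle\pi,\log\pi\rangle:\ \pi\ge0,\ \pi\mathbf 1=p,\ \pi^\top\mathbf 1=q\}.$$
We study the population barycenter problem
$$\min_{p\in\Delta_n}W_\gamma(p)\triangleq\mathbb E_qW_\gamma(p,q),\tag{1}$$
and write $W=W_0$ in the unregularized case.

Dvinskikh [1] compares two approaches to (1). The Sample Average Approximation (SAA) stores a sample of measures and works on it repeatedly. The SA accesses (1) through an oracle: given $p$, the oracle draws a fresh $q$, solves one transport problem, and returns a dual potential. For $\|C\|_\infty=1$ and $\gamma=0$, stochastic mirror descent needs $O(\varepsilon^{-2}\log n)$ calls, each depending on the previous one. One of the arguments for the SAA in [1] is that the SA cannot be run in parallel, because the objective is not smooth. We ask whether this obstruction really applies to barycenters.

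**Background on parallel SA.** A method with $T$ *rounds* and *batch size* $m$ submits $m$ points to the oracle at a time, and so uses $N=mT$ samples. For non-smooth convex problems in high dimension, batches of polynomial size generally do not reduce the number of rounds [2,3]. Randomized smoothing helps when the dimension is small. For a 1-Lipschitz function on the Euclidean unit ball, it gives $O(n^{1/4}/\varepsilon)$ rounds [4] or $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ rounds [5,6]. We know of no earlier SA method for (1) that improves on $\varepsilon^{-2}$ rounds without paying a power of $n$.

### 1.1. Contribution and Related Work

**Number of rounds.** For $\|C\|_\infty=1$ and a fixed confidence level, our method has excess risk
$$O\Big(\frac{\log n}{T}+\sqrt{\frac{\log n}{N}}\Big)\quad(\gamma=0),\qquad O\Big(\frac{\log n}{\gamma T^2}+\frac1{\gamma N}\Big)\quad(0<\gamma\le1).$$
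Thus $\widetilde O(\sqrt N)$ rounds give the guarantee of $N$ sequential steps. Nothing is assumed about the law of $q$ or the structure of $C$.

**Supermodularity.** Normalize the potentials to vanish at the last support point. Moving mass from this point to the others can only increase the potentials. This substitution property of transport problems is classical [7,8]. We observe that it allows the objective to be smoothed in all directions by averaging over a *single segment*, with no loss in the dimension.

The resulting smoothness holds in a local norm of the entropy, which does not by itself permit acceleration [9]. We therefore let the segment follow the current iterate and correct for its motion. The analysis uses optimistic online learning [10], its delayed form [11], and gradient queries at running averages [12,13].

**Area convexity.** The closest earlier idea is Sherman's area-convex regularizer [14], which suggested our moving segment. It gives $\widetilde O(1/\varepsilon)$ iterations for optimal transport [15] and for the empirical barycenter [16]. The method of [16] works on an explicit bilinear game, and updates a plan and a dual vector for every stored measure in every iteration. The recent communication bounds in [17] also concern a stored collection of measures. Our method uses only stochastic subgradients and keeps $O(n)$ numbers between rounds.

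**Lower bounds.** For convex supermodular objectives, we prove that no randomized method improves our dependence on $T$, apart from the factor $\log n$. For barycenter problems themselves, we prove an $\Omega(1/T)$ bound only for a restricted class of methods, which includes mirror descent and ours. Whether unrestricted methods can do better on barycenters remains open.

### 1.2. Preliminaries

**Notation.** We write $\mathbf e_n$ for the last vertex of $\Delta_n$, $y_+=\max\{y,0\}$, and $\|d\|_p^2=\sum_ip_id_i^2$ for $p\in\Delta_n$. Put
$$R(p)=\langle p,\log p\rangle+\log n\in[0,\log n].$$
Coordinatewise maximum and minimum are denoted by $\vee$ and $\wedge$. Constants in $O(\cdot)$ are absolute and have not been optimized; $\widetilde O(\cdot)$ also hides logarithms.

**Definition 1.1.** A function $G$ is *supermodular* if $G(x\vee y)+G(x\wedge y)\ge G(x)+G(y)$ whenever all four points are in its domain. It is *submodular* if $-G$ is supermodular. A function on $\Delta_n$ is called supermodular if it is so as a function of $(p_1,\dots,p_{n-1})$, with $p_n=1-\sum_{i<n}p_i$.

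Separable functions and convex functions of a sum of coordinates are supermodular. In particular, $R$ is supermodular. A smooth supermodular function has non-negative mixed second derivatives. We also need the following standard fact [7].

**Lemma 1.2.** *If $\phi$ is submodular on a set $U$ closed under $\vee$ and $\wedge$, then $x\mapsto\sup_{u\in U}\{\langle u,x\rangle-\phi(u)\}$ is supermodular where it is finite.*

*Proof.* Rearrangement in each coordinate gives
$$\langle u,x\rangle+\langle v,y\rangle\le\langle u\vee v,x\vee y\rangle+\langle u\wedge v,x\wedge y\rangle.$$
Subtract $\phi(u)+\phi(v)\ge\phi(u\vee v)+\phi(u\wedge v)$ and take suprema. ∎

### 1.3. Paper organization

Section 2 contains the method and the lower bounds for a general objective. Section 3 verifies the assumptions for transport costs and treats $\gamma>0$. Section 4 treats $\gamma=0$ and compares the bounds with those of [1].

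## 2. Supermodular Convex Optimization Problem

Let $0\le\gamma\le M$, and let $p^*$ be a solution of
$$\min_{p\in\Delta_n}F_\gamma(p)\triangleq F(p)+\gamma R(p).$$
We make three assumptions.

- **(A1)** $F$ is convex and $|F(p)-F(p')|\le M\sum_{i<n}|p_i-p_i'|$.
- **(A2)** $F_\gamma$ is supermodular.
- **(A3)** At $x\in\Delta_n$, the oracle uses fresh randomness to return $g$ with $\|g\|_\infty\le M$ and $g_n=0$. Its mean satisfies $F(y)\ge F(x)+\langle\mathbb Eg,y-x\rangle-\delta$ for all $y\in\Delta_n$.

### 2.1. The SA Approach: Smoothing along a Moving Segment

For a stepsize $\eta>0$, define
$$\lambda_t=1+\frac{\eta\gamma(t-1)}2,\qquad A_t=\sum_{r=1}^t\lambda_r,\qquad\mu_t=\frac1\eta+\gamma A_t.$$
Since $A_t=t+\eta\gamma t(t-1)/4$, we have
$$1\le\lambda_t\le\lambda_t^2\le\eta\mu_t.\tag{2}$$

> **Algorithm 1 (Parallel SA).** Set $u^0=v^0=0$. For $t=1,\dots,T$:
>
> 1. Put $\tilde L^t=\sum_{r=1}^{t-1}\lambda_ru^r+\lambda_tu^{t-1}-v^{t-1}$. Let $p^t\in\Delta_n$ be proportional to $\exp(-\tilde L^t/\mu_t)$.
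> 2. For $s\in[0,1]$, define
> $$x^t(s)=\frac{\sum_{r=1}^t\lambda_rp^r+s\,p^t+(2-s)\mathbf e_n}{A_t+2}\in\Delta_n.$$
> 3. In parallel for $k=1,\dots,m$, draw $s_k$ uniformly from $[0,1]$ and obtain the oracle answer $g^k$ at $x^t(s_k)$.
> 4. Put $u^t=\frac1m\sum_kg^k$ and $v^t=\frac1m\sum_ks_kg^k$.
>
> Output $\bar p=A_T^{-1}\sum_{t=1}^T\lambda_tp^t$.

**Theorem 2.1.** *Assume (A1)–(A3), and let $N=mT$ and $\alpha\in(0,1)$. Each of the following holds with probability at least $1-\alpha$.*

*(i) If $\gamma=0$ and $\eta=M^{-1}\min\{1/2160,\sqrt{m\log(2n/\alpha)/T}\}$, then*
$$F(\bar p)-F(p^*)=O\Big(\frac{M\log(2n/\alpha)}T+M\sqrt{\frac{\log(2n/\alpha)}N}+T\delta\Big).$$

*(ii) If $\gamma>0$ and $\eta=1/(2160M)$, then*
$$F_\gamma(\bar p)-F_\gamma(p^*)=O\Big(\frac{M^2\log n}{\gamma T^2}+\frac{M^2\log(2/\alpha)}{\gamma N}+T\delta\Big).$$

The proof relies on two lemmas. In both, $p\in\Delta_n$ has positive entries, $z\ge p$ coordinatewise, and
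$$B=\langle z,\mathbf 1\rangle+2,\qquad x(s)=\frac{z+sp+(2-s)\mathbf e_n}{B}.$$
The weight $\varphi$ is either $\varphi(s)=1$ or $\varphi(s)=s$. The first lemma is the only place where (A2) is used.

**Lemma 2.2.** *Let $\langle h,\mathbf 1\rangle=0$ and $|h_i|\le p_i/2$ for $i<n$. Then*
$$B\int_0^1\Big[F\Big(x(s)+\frac{\varphi(s)h}B\Big)+F\Big(x(s)-\frac{\varphi(s)h}B\Big)-2F(x(s))\Big]ds\le10M\sum_{i<n}\frac{h_i^2}{p_i}.$$

*Proof.* We have $|h_n|<1/2$. Hence the points $x(s)+\tau\varphi(s)h/B$ with $|\tau|\le1$ form a compact subset of
$$\Omega=\{x\in\Delta_n:\ x>0,\ x_n>1/(2B)\}.$$
From now on we work in the first $n-1$ coordinates.

Put $G(x)=F(x)+\gamma Bx_n^2$. This function is convex, and its second differences dominate those of $F$. Up to a constant,
$$G(x)=F_\gamma(x)-\gamma\sum_{i<n}x_i\log x_i+\gamma(Bx_n^2-x_n\log x_n).$$
The last term is convex in $x_n$ for $x_n>1/(2B)$, so $G$ is supermodular on $\Omega$. By mollifying $F$ near the compact set and passing to the limit, we may assume that $G$ is smooth. Its Hessian is then positive semidefinite and entrywise non-negative.

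Fix $\tau\in[-1,1]$. The path $s\mapsto x(s)+\tau\varphi(s)h/B$ has constant velocity $w/B$, where $w=p+\tau\varphi'h$ satisfies $p/2\le w\le3p/2$. Let $H$ be the average of $\nabla^2G$ along this path. Then $[Hw]_i/B$ is the increment of $\partial_iG$ along the path, which is at most $2M+3\gamma\le5M$. Since $H$ has non-negative entries, $[Hp]_i\le10MB$.

Using $2h_ih_l\le h_i^2p_l/p_i+h_l^2p_i/p_l$, we obtain
$$h^\top Hh\le\sum_{i<n}\frac{h_i^2}{p_i}[Hp]_i\le10MB\sum_{i<n}\frac{h_i^2}{p_i}.$$
The function $J(\tau)=B\int_0^1G(x(s)+\tau\varphi(s)h/B)\,ds$ satisfies $J''(\tau)\le h^\top Hh/B$, because $\varphi^2\le1$. Finally, $J(1)+J(-1)-2J(0)\le\sup_{|\tau|\le1} J''(\tau)$. ∎

**Lemma 2.3.** *For $s\in[0,1]$, let $\ell_s,\ell_s'$ be affine minorants of $F$ on $\Delta_n$, measurable in $s$. Suppose that their slopes $g(s),g'(s)$ have last coordinate $0$ and $\ell_\infty$-norm at most $M$. Then $d=\int_0^1\varphi(s)(g(s)-g'(s))\,ds$ satisfies*
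$$B\int_0^1(2F-\ell_s-\ell_s')(x(s))\,ds\ge\frac{\|d\|_p^2}{40M}.$$

*Proof.* In Lemma 2.2, bound the first value of $F$ from below by $\ell_s$ and the second by $\ell_s'$. This shows that the left-hand side above is at least
$$\langle d,h\rangle-10M\sum_{i<n}h_i^2/p_i.$$
Take $h_i=p_id_i/(20M)$ for $i<n$. This choice is admissible since $|d_i|\le2M$, and it gives the claim since $d_n=0$. ∎

*Proof of Theorem 2.1.* Normalize $F(\mathbf e_n)=0$, so that $|F|\le M$. Put $p^0=p^1$, $A_0=0$ and $B_t=A_t+2$. This also defines $x^0(s)$ and $\mu_0$.

*Step 1: consecutive iterates are comparable.* For $t\ge2$, we have $\|\tilde L^t-\tilde L^{t-1}\|_\infty\le5\lambda_tM$ and $\|\tilde L^{t-1}\|_\infty\le2A_{t-1}M$. By (2),
$$\Big\|\frac{\tilde L^t}{\mu_t}-\frac{\tilde L^{t-1}}{\mu_{t-1}}\Big\|_\infty\le\frac{5\lambda_tM}{\mu_t}+2A_{t-1}M\frac{\gamma\lambda_t}{\mu_t\mu_{t-1}}\le7\eta M.$$
Since $e^{14\eta M}\le2$, it follows that
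$$p^{t-1}/2\le p^t\le2p^{t-1}.\tag{3}$$

*Step 2: the smoothed objective.* Let $\bar g^t(s)$ be the mean oracle answer at $x^t(s)$. Given the first $t-1$ rounds, the means of $u^t$ and $v^t$ are
$$\bar u^t=\int_0^1\bar g^t(s)\,ds,\qquad\bar v^t=\int_0^1s\,\bar g^t(s)\,ds.$$
By (A3), the function $\ell^t_s(y)=F(x^t(s))+\langle\bar g^t(s),y-x^t(s)\rangle-\delta$ is a minorant of $F$. Define
$$\Psi_t=B_t\int_0^1F(x^t(s))\,ds,\qquad D_t=B_{t-1}\int_0^1(F-\ell_s^t)(x^{t-1}(s))\,ds\ge0.$$
The query points satisfy
$$B_tx^t(s)=B_{t-1}x^{t-1}(s)+\lambda_tp^*+y^t(s),\qquad y^t(s)=\lambda_t(p^t-p^*)+s(p^t-p^{t-1}).$$
Applying the affine function $\ell_s^t$ and integrating in $s$, we get
$$\Psi_t\le\Psi_{t-1}-D_t+\lambda_tF(p^*)+\lambda_t\langle\bar u^t,p^t-p^*\rangle+\langle\bar v^t,p^t-p^{t-1}\rangle+B_t\delta.\tag{4}$$

For $t\ge2$, apply Lemma 2.3 on the segment $x^{t-1}$ to $\ell_s^t$ and $\ell_s^{t-1}$. Averaging over the two choices of $\varphi$ gives
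$$D_t+B_{t-1}\delta\ge\frac{V_t}{80M},\qquad V_t\triangleq\|\bar u^t-\bar u^{t-1}\|^2_{p^{t-1}}+\|\bar v^t-\bar v^{t-1}\|^2_{p^{t-1}}.$$

We have $\Psi_0\le2M$. Also $\|x^T(s)-\bar p\|_1\le4/B_T$, so $\Psi_T\ge A_TF(\bar p)-6M$. Summing (4) and using $B_t\le3A_T$, we obtain
$$A_T(F(\bar p)-F(p^*))\le\mathcal S+\mathcal M-\frac1{80M}\sum_{t=2}^TV_t+8M+6TA_T\delta,\tag{5}$$
where
$$\mathcal S=\sum_{t=1}^T\big[\lambda_t\langle u^t,p^t-p^*\rangle+\langle v^t,p^t-p^{t-1}\rangle\big]$$
and $\mathcal M$ is the same sum with $(\bar u^t-u^t,\bar v^t-v^t)$ in place of $(u^t,v^t)$.

*Step 3: the regret.* Put $v^{T+1}=v^T$ and $L^t=\sum_{r=1}^t\lambda_ru^r-v^{t+1}$ for $0\le t\le T$. The vector $\tilde L^t$ predicts $L^t$ with error
$$d^t=L^t-\tilde L^t=\lambda_t(u^t-u^{t-1})-(v^{t+1}-v^{t-1}).$$
By (2), $\|d^t\|_\infty\le4\lambda_tM\le\mu_t$. Let
$$\Phi_t(L)=\min_{p\in\Delta_n}\{\langle L,p\rangle+\mu_tR(p)\}=-\mu_t\log\Big(\frac1n\sum_ie^{-L_i/\mu_t}\Big).$$
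For $L=\tilde L^t$, the minimum is attained at $p^t$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\Phi_t(L^t)=\Phi_t(\tilde L^t)-\mu_t\log\langle p^t,e^{-d^t/\mu_t}\rangle\ge\langle L^t,p^t\rangle+\mu_tR(p^t)-\frac{\|d^t\|^2_{p^t}}{\mu_t}.$$
On the other hand, $\Phi_{t-1}(L^{t-1})\le\langle L^{t-1},p^t\rangle+\mu_{t-1}R(p^t)$. Therefore
$$\langle\lambda_tu^t+v^t-v^{t+1},p^t\rangle+\gamma\lambda_tR(p^t)\le\Phi_t(L^t)-\Phi_{t-1}(L^{t-1})+\frac{\|d^t\|^2_{p^t}}{\mu_t}.$$
Sum over $t$, rearranging the terms in $v$ by parts. Bound $\Phi_T(L^T)$ by the value at $p^*$, and use $\Phi_0(L^0)\ge-M$. This gives
$$\mathcal S+\gamma\sum_t\lambda_t(R(p^t)-R(p^*))\le\frac{\log n}\eta+4M+\sum_t\frac{\|d^t\|^2_{p^t}}{\mu_t}.\tag{6}$$

For $1\le t\le T$, define $\hat V_t$ as $V_t$ with the bars removed, and put $\hat V_{T+1}=0$. Let
$$Z_t=\|u^t-\bar u^t\|^2_{p^t}+\|v^t-\bar v^t\|^2_{p^t}.$$
We have $\hat V_1\le2M^2$, and (3) yields
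$$\|d^t\|^2_{p^t}\le3\lambda_t^2(2\hat V_t+\hat V_{t+1})\quad(t\ge1),\qquad\hat V_t\le3(V_t+2Z_t+Z_{t-1})\quad(t\ge2).$$
By (2), the last sum in (6) is thus at most
$$18\eta M^2+27\eta\sum_{t\ge2}V_t+81\eta\sum_tZ_t.$$
Since $27\eta\le1/(80M)$, the terms $V_t$ are absorbed by the negative term in (5). Hence
$$\mathcal E\le\frac{\log n}\eta+13M+6TA_T\delta+81\eta\sum_tZ_t+\mathcal M,\tag{7}$$
where
$$\begin{aligned}\mathcal E&\triangleq A_T(F(\bar p)-F(p^*))+\gamma\sum_t\lambda_t(R(p^t)-R(p^*))\\&=A_T(F_\gamma(\bar p)-F_\gamma(p^*))+\gamma\sum_t\lambda_t\,\mathrm{KL}(p^t,\bar p).\end{aligned}\tag{8}$$
In particular, the excess risk is at most $\mathcal E/A_T$.

*Step 4: the noise.* Condition on the first $t-1$ rounds, which determine $p^t$. By Hoeffding's lemma, each coordinate $X$ of $u^t-\bar u^t$ or $v^t-\bar v^t$ is sub-Gaussian with variance proxy $M^2/m$. Hence $\mathbb Ee^{mX^2/(4M^2)}\le\sqrt2$, and Jensen's inequality gives $\mathbb Ee^{mZ_t/(8M^2)}\le\sqrt2$. Iterating over $t$ and using Markov's inequality, with probability at least $1-\alpha/2$,
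$$\sum_tZ_t\le\frac{8M^2}m\Big(T+\log\frac2\alpha\Big).\tag{9}$$

The $t$-th term of $\mathcal M$ is the centered average of the conditionally independent variables $-\langle g^k,y^t(s_k)\rangle$. They are bounded in absolute value by $M\rho_t$, where
$$\rho_t=\lambda_t\|p^t-p^*\|_1+\|p^t-p^{t-1}\|_1$$
is determined before round $t$. For any fixed $\theta>0$, the corresponding exponential supermartingale gives, with probability at least $1-\alpha/2$,
$$\mathcal M\le\frac{\theta M^2}{2m}\sum_t\rho_t^2+\frac{\log(2/\alpha)}\theta.\tag{10}$$

In case (i), $A_T=T$ and $\rho_t\le4$. Take $\theta=\eta$. As $\eta M\le1$, inequalities (7), (9) and (10) give
$$\mathcal E=O\Big(\frac{\log(2n/\alpha)}\eta+\frac{\eta M^2T}m+T^2\delta\Big).$$
Substituting $\eta$ and dividing by $T$ proves (i).

In case (ii), $F_\gamma$ is $\gamma$-strongly convex in the $\ell_1$-norm. Together with Pinsker's inequality in (8), this gives
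$$\mathcal E\ge\frac\gamma2\sum_t\lambda_t\big(\|\bar p-p^*\|_1^2+\|p^t-\bar p\|_1^2\big)\ge\frac\gamma4\sum_t\lambda_t\|p^t-p^*\|_1^2.$$
Moreover, $\rho_t\le2\lambda_t\|p^t-p^*\|_1+\|p^{t-1}-p^*\|_1$, where the last term can be omitted for $t=1$. It follows that $\sum_t\rho_t^2\le40\lambda_T\mathcal E/\gamma$.

Take $\theta=\gamma m/(40\lambda_TM^2)$. The first term in (10) is then at most $\mathcal E/2$, so (7) yields
$$\mathcal E=O\Big(M\log n+\frac Mm\Big(T+\log\frac2\alpha\Big)+\frac{\lambda_TM^2}{\gamma m}\log\frac2\alpha+TA_T\delta\Big).$$
Dividing by $A_T\ge\max\{T\lambda_T/2,\ \eta\gamma T^2/4\}$ proves (ii). ∎

### 2.2. Lower Bounds on the Number of Rounds

The next theorem shows that (A2) cannot be dropped, and that Algorithm 1 uses it optimally. Part (a) adapts Nemirovski's construction [2] to the simplex and is included for comparison. Part (b) uses the idea of hidden symmetric layers from submodular maximization [18,19].

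**Theorem 2.4.** *Let $T,N\ge1$ and $K=T+1$. In each case below there is a dimension $n=\mathrm{poly}(T,\log(2N))$ with the following property. For every randomized method that makes $N$ exact queries of $F$ and $\partial F$ in $T$ rounds, some $F$ makes the output $\hat p$ satisfy the stated bound with probability at least $1/2$.*

*(a) For $F$ satisfying (A1) with $M=1$,*
$$F(\hat p)-\min F\ge\frac1{7\sqrt K}.$$

*(b) For given $\gamma\in[0,1]$ and $F$ satisfying (A1)–(A2) with $M=2$,*
$$F_\gamma(\hat p)-\min F_\gamma\ge\frac\sigma{8K},\qquad\sigma=\min\Big\{1,\frac1{16\gamma K}\Big\}.$$

*Proof.* In (a), put $\sigma=1$. Let
$$\omega=\frac{\sigma}{16K^2},\qquad k=\big\lceil2\omega^{-2}\log(8K(N+1))\big\rceil.$$
Each level $i=1,\dots,K$ will have $k$ disjoint pairs of coordinates. Independent fair coins put one member of each pair in $S_i^+$ and the other in $S_i^-$. For a number $\kappa\le1/k$, define
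$$a_i(p)=\sum_{j\in S_i^+}(\kappa-p_j)_+,\qquad b_i(p)=\sum_{j\in S_i^-}(\kappa-p_j)_+.$$
The sum $a_i+b_i$ does not depend on the coins. Call $p$ *$t$-balanced* if $|a_i(p)-b_i(p)|<\omega$ for all $i\ge t$. For fixed $p$ and $i$, this inequality fails with probability at most $2e^{-k\omega^2/2}$.

We will construct functions $F^{(t)}$ that depend only on the coins of levels $1,\dots,t$ and agree with $F$ near every $t$-balanced point. Run the method with round $t$ answered by $F^{(t)}$, and regard its output as a query of round $K$. In this run, the queries of round $t$ are independent of the coins of levels $i\ge t$. By a union bound, with probability at least $3/4$ they are $t$-balanced for every $t$. On this event the run coincides with the run on $F$, and
$$|a_K(\hat p)-b_K(\hat p)|<\omega.\tag{11}$$
It suffices to prove the bounds for random coins, since a suitable fixed choice then exists by averaging.

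(a) Let $n=2k+1$ and $\kappa=1/k$. All levels use the same pairing of the first $2k$ coordinates. Put
$$F^{(t)}=\max_{i\le t}(a_i-i\omega),\qquad F=F^{(K)}.$$
At a $t$-balanced point, $a_i-a_t<\omega$ for $i>t$, which gives the required agreement. Since $a_K+b_K\ge1$, (11) implies $F(\hat p)\ge\frac12-(K+1)\omega$.

For comparison, put mass $1/k$ on the member of each pair that belongs to more of the sets $S_i^+$, choosing the first member in a tie. At this point, each $a_i$ is an average of $k$ independent indicators. Their mean is
$$\frac12-\frac{\mathbb E|X|}{2K}\le\frac12-\frac1{2\sqrt{3K}},$$
where $X$ is a sum of $K$ independent signs. By Hoeffding's inequality, with probability at least $3/4$ no $a_i$ exceeds its mean by $\omega$. Then $\min F\le\frac12-\frac1{2\sqrt{3K}}$. As $(K+1)\omega\le1/(8K)$, part (a) follows.

(b) Let $n=2kK+1$, and let the levels partition the first $2kK$ coordinates. Put $\kappa=(1+\sigma)/(2kK)$ and $c=\sigma/K$. Define
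$$\psi(y,z)=\max\{0,\ y-c-\omega,\ z-c-\omega,\ y+z-2c\},$$
$$F=a_1+\sum_{i<K}\psi(a_i+b_{i+1},\,b_i+a_{i+1})+(a_K+b_K-c)_+.$$
The function $\psi$ is convex and non-decreasing, and each coordinate enters at most two terms of $F$. This gives (A1).

By Lemma 1.2 with $U=\{0,1\}^2$, $\psi$ is supermodular. Being also convex, it has increments that are non-decreasing in both arguments. Thus $F$ is supermodular in the variables $(\kappa-p_j)_+$. Passing to the variables $p_j$ only exchanges $\vee$ and $\wedge$. Since $R$ is supermodular too, (A2) holds.

If $|y-z|<2\omega$, then $\psi(y,z)=(y+z-2c)_+$. Making this replacement in the terms with $i\ge t$ defines a function $F^{(t)}$ with the required properties.

On the simplex, $\sum_i(a_i+b_i)\ge2kK\kappa-1=Kc$. Hence, at $\hat p$, (11) gives
$$F\ge a_1+\sum_{i<K}(b_i+a_{i+1}-c-\omega)+\frac{a_K+b_K-c}2\ge\frac c2-K\omega\ge\frac\sigma{4K}.$$
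Now give mass $(1\pm\sigma)/(2kK)$ to each point of $S_i^\pm$. Then $a_i=0$, $b_i=c$ and $F=0$. Bounding the KL divergence by the $\chi^2$ divergence, we also get $R\le\sigma^2+\log\frac n{n-1}\le2\sigma^2$. Therefore $\min F_\gamma\le2\gamma\sigma^2\le\sigma/(8K)$, which proves (b). ∎

## 3. Fréchet Mean with respect to Entropy-Regularized Optimal Transport

### 3.1. Properties of the Transport Cost

This subsection covers all $0\le\gamma\le\|C\|_\infty$. Let $j$ range over the support of $q$. For a vector $\nu=(\nu_j)$, put
$$\nu_i^c=-\gamma\log\sum_je^{(\nu_j-C_{ij})/\gamma}\quad(\gamma>0),\qquad\nu_i^c=\min_j(C_{ij}-\nu_j)\quad(\gamma=0).$$
Dualizing the constraint $\pi^\top\mathbf 1=q$ gives
$$f(p,q)\triangleq W_\gamma(p,q)-\gamma\langle p,\log p\rangle=\sup_\nu\{\langle\nu,q\rangle+\langle\nu^c,p\rangle\}.\tag{12}$$
At a query $p$, the *transport oracle* draws $q$, finds a $\nu$ whose value in (12) is within $\delta$ of the supremum, and returns $g=\nu^c-\nu_n^c\mathbf 1$. Only accuracy in the dual value is required.

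**Lemma 3.1.** *The function $F(p)=\mathbb E_qf(p,q)$ and the transport oracle satisfy (A1)–(A3) with $M=\|C\|_\infty$. Moreover, $F_\gamma(p)=W_\gamma(p)+\gamma\log n$.*

*Proof.* The identity follows from the definitions. For every $\nu$,
$$|\nu_i^c-\nu_n^c|\le\max_j|C_{ij}-C_{nj}|\le M.$$
So (12) represents $f(\cdot,q)$ as a supremum of affine functions of $(p_1,\dots,p_{n-1})$ with slopes bounded by $M$. This gives (A1). The oracle returns the slope of one of these functions, which is within $\delta$ of $f(\cdot,q)$ at the query. Taking expectations gives (A3).

Dualizing the constraint $\pi\mathbf 1=p$ instead, and fixing the additive constant of the potential, gives
$$W_\gamma(p,q)=\sup_{u:\,u_n=0}\Big\{\sum_{i<n}u_ip_i-\phi(u)\Big\},\qquad\phi(u)=\gamma\sum_jq_j\log\Big(\frac1{q_j}\sum_ie^{(u_i-C_{ij})/\gamma}\Big).$$
The mixed second derivatives of $\phi$ are non-positive, so $\phi$ is submodular. For $\gamma=0$, it is replaced by its limit $\sum_jq_j\max_i(u_i-C_{ij})$, which is also submodular. By Lemma 1.2, $W_\gamma(\cdot,q)$ is supermodular. Taking expectations gives (A2). ∎

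### 3.2. The Parallel SA Approach

**Theorem 3.2.** *Let $0<\gamma,\varepsilon\le\|C\|_\infty$, and let $p_\gamma^*$ solve (1). Algorithm 1 can be run with*
$$T=O\Big(\|C\|_\infty\sqrt{\frac{\log n}{\gamma\varepsilon}}\Big),\qquad N=O\Big(T+\frac{\|C\|_\infty^2\log(2/\alpha)}{\gamma\varepsilon}\Big),\qquad\delta=\Theta\Big(\frac\varepsilon T\Big)$$
*so that, with probability at least $1-\alpha$,*
$$W_\gamma(\bar p)-W_\gamma(p_\gamma^*)\le\varepsilon\qquad\text{and}\qquad\|\bar p-p_\gamma^*\|_1\le\sqrt{2\varepsilon/\gamma}.$$

*Proof.* By Lemma 3.1, Theorem 2.1(ii) applies. Choose $T$, then $m$, then $\delta$ so that each of its three terms is at most $\varepsilon/3$. Rounding $m$ up accounts for the term $T$ in $N$. The second inequality follows from the $\gamma$-strong convexity of $F_\gamma$ in the $\ell_1$-norm. ∎

## 4. Fréchet Mean with respect to Optimal Transport

### 4.1. The Parallel SA Approach

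**Theorem 4.1.** *Let $\gamma=0$ and $0<\varepsilon\le\|C\|_\infty$. Algorithm 1 can be run with*
$$T=O\Big(\frac{\|C\|_\infty\log(2n/\alpha)}\varepsilon\Big),\qquad m=O\Big(\frac{\|C\|_\infty}\varepsilon\Big),\qquad\delta=\Theta\Big(\frac\varepsilon T\Big)$$
*so that $W(\bar p)-\min W\le\varepsilon$ with probability at least $1-\alpha$. It uses $O(\|C\|_\infty^2\varepsilon^{-2}\log(2n/\alpha))$ measures and solves one transport problem for each.*

*Proof.* Apply Lemma 3.1 and make each term in Theorem 2.1(i) at most $\varepsilon/3$. ∎

### 4.2. A Lower Bound for the Barycenter Problem

Call a method *tie-preserving* if any two indices $i,l<n$ that have had equal coordinates in all oracle answers so far receive equal mass in the next queries, or in the output. Algorithm 1 has this property. So do projected stochastic gradient descent and entropic mirror descent from the uniform starting point, with arbitrary batches, stepsizes and momentum.

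**Theorem 4.2.** *For every $T$ there are a symmetric cost matrix $C\in\{0,1\}^{n\times n}$ with $n=4T+7$, a distribution on two measures, and an exact transport oracle such that every tie-preserving method with $T$ rounds has*
$$W(\hat p)-\min W\ge\frac1{4(T+2)},$$
*whatever its batch size.*

*Proof.* Put $r=T+2$, so that $n=4r-1$. Let $C_{ij}=0$ if $|i-j|=1$, and $C_{ij}=1$ otherwise. With equal probabilities, let $q$ be uniform on the $r$ points congruent to $1$ modulo $4$, or on the $r$ points congruent to $3$.

For odd $j$, define the load $y_j=p_{j-1}+p_{j+1}$, with $p_0=p_{n+1}=0$. Every even point has exactly one neighbor in the support of $q$. Hence
$$W(p,q)=\sum_{i\text{ odd}}p_i+\sum_{j\in\operatorname{supp}q}(y_j-1/r)_+.$$
The uniform measure on the points congruent to $2$ gives $\min W=0$.

An optimal dual vector is $\nu_j=-1$ if $y_j>1/r$, and $\nu_j=0$ otherwise. With this choice, the oracle answer at an even point depends only on the load of its neighbor in $\operatorname{supp}q$. By induction, after $t$ rounds all even points between $2(t+1)$ and $n+1-2(t+1)$ have received identical answers.

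The output therefore gives equal mass to $2T+2$, $2T+4$ and $2T+6$. In particular, $\hat p_{j-1}=y_j/2$ for some $j\equiv3\pmod 4$ with $j<n$, where loads are now evaluated at $\hat p$. The even points other than $j-1$ split into $r-1$ pairs, each surrounding an odd point different from $j$. With $V=\sum_{l\text{ odd}}(y_l-1/r)_+$, we obtain
$$\sum_{i\text{ even}}\hat p_i\le\frac{r-1/2}r+V.$$
Thus $\sum_{i\text{ odd}}\hat p_i+V\ge1/(2r)$, and $W(\hat p)=\sum_{i\text{ odd}}\hat p_i+V/2\ge1/(4r)$. ∎

### 4.3. Comparison of the Sequential and the Parallel SA

**Table 1.** SA methods for (1) with $\|C\|_\infty=1$, up to logarithmic factors.

| Problem | Algorithm | Measures | Rounds |
|---|---|---|---|
| $\gamma>0$ | Projected SGD [1] | $n/(\gamma\varepsilon)$ | $n/(\gamma\varepsilon)$ |
| $\gamma>0$ | Algorithm 1 (Theorem 3.2) | $1/(\gamma\varepsilon)$ | $1/\sqrt{\gamma\varepsilon}$ |
| $\gamma=0$ | Stochastic mirror descent [1] | $1/\varepsilon^2$ | $1/\varepsilon^2$ |
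| $\gamma=0$ | Algorithm 1 (Theorem 4.1) | $1/\varepsilon^2$ | $1/\varepsilon$ |

The removal of the factor $n$ for $\gamma>0$ comes from the standard entropic geometry. The new feature is the square root in the last column. By Theorem 2.4(a), no method achieves it for general Lipschitz convex functions on the simplex. For barycenters, the monotonicity of the potentials gives the SA a linear speedup on up to order $1/\varepsilon$ workers, without storing any measure.
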